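# A Sharp Communication Threshold for Vertical Federated Learning of Joint Signals in Gaussian Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vertical federated learning (VFL) tries to replace the transfer of raw features by local computation and short messages. We determine when this is possible in a Gaussian model of feature learning. A fixed number of parties observe $n$ samples, with feature dimensions proportional to $n$. Each party has one relevant direction, the label is finite-valued, the dependence between parties has bounded density, and no party can see the signal alone. The answer is governed by the spectral radius $\rho$ of an explicit matrix. If $\rho>1$, one gradient step per round weakly recovers a relevant direction with $O(n\log^2 n)$ bits. If $\rho<1$, every protocol needs $\Omega(n^2)$ bits, a constant fraction of a bit per entry of the raw data. This lower bound allows any number of rounds and unlimited local computation. It applies, at every fixed sample-to-dimension ratio, to the parity of three or more parties' signs, which pooled data can learn. Under a noise-stability condition, we also show that protocols with $n^{2-\Omega(1)}$ bits need $\Omega(\log n)$ rounds, matching the one-step method.

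## I. Introduction

In VFL, several parties hold different features of the same samples. Each trains a feature extractor, and a server combines the extractors' outputs, called embeddings. Collaboration matters most when the label depends on an interaction that no party can detect alone.

To save communication, many methods take several local steps between exchanges [2]. Flex-VFL, due to Castiglia, Wang, and Patterson [1], gives the parties particular freedom. Each chooses its own architecture and optimizer, and takes as many steps as its speed permits. The guarantee in [1] is convergence to a stationary point, which does not say whether the extractors find the interaction.

For example, suppose three parties each hold $d$ Gaussian features, and the label is the product of three signs, one from an unknown linear function of each party's features. With pooled data, $O(d)$ samples suffice to learn the label by exhaustive search. One might hope that parties with unlimited computing power could organize that search using short messages. This leads to two questions. *Which interactions can be learned with much less communication than the raw data require? Can better local optimizers, or more local steps, enlarge this class?*

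We answer both in the Gaussian model of Section III. There the dimensions are proportional to the sample size $n$, each party has one relevant direction, and no party has a signal of its own. One number $\rho$, computed from the conditional correlations between pairs of parties, decides the outcome. Our contributions in this model are the following.

1. For $\rho<1$, every protocol needs $\Omega(n^2)$ bits to correlate with any relevant direction, or to predict better than a constant (Theorem 1). This is our main result. It assumes nothing about architectures, optimizers, speeds, or the number of rounds.
2. For $\rho>1$, a method with scalar embeddings and one local step per round correlates with a relevant direction after $O(\log n)$ rounds and $O(n\log^2 n)$ bits (Theorem 2).
3. Interactions with no pairwise correlation, including the example above, have communication complexity $\Theta(n^2)$ at all sufficiently large fixed sample-to-dimension ratios (Corollary 1).
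4. For noise-stable interactions, $\Omega(\log n)$ rounds are necessary with $n^{2-\Omega(1)}$ bits (Theorem 3). Local iterations can then save at most a constant factor in rounds over the one-step method.

Section II reviews earlier work, and Section III defines the model. Section IV gives the algorithm. Section V states the threshold, Section VI treats rounds, and Section VII concludes. The proofs are in the Appendix.

## II. Related Work

Local steps and asynchrony in VFL are analyzed in [1]–[3], through convergence bounds for particular algorithms. Lower bounds with partitioned features exist for restricted classes of convex optimization methods [4], for estimating or testing correlations [5], [6], and for private linear regression [7]. When samples rather than features are partitioned, communication lower bounds have been linked to statistical queries and to statistical–computational gaps [8], [9].

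Our model is a vertically partitioned version of the Gaussian multi-index model. For centralized data, the thresholds of spectral and message-passing methods are known for one index [10], [11] and for several [12]–[14]. Our condition $\rho>1$ has the same form, and our algorithm adapts the spectral methods of those papers to the block structure.

Below such thresholds, failure has been proved for restricted algorithms: first-order methods with a bounded number of iterations [15], and statistical queries and low-degree polynomials [16]. For spiked matrices, it has been proved for matrix–vector queries [17]. None of these classes contains a party that searches exhaustively over its own data. To our knowledge, Theorem 1 is the first result to identify such a threshold exactly for arbitrary communication protocols.

The proof borrows several ideas. Lemma 1 is a Gaussian matrix version of the density-restoring partition of Göös, Pitassi, and Watson [18]. Two-sided restrictions of matrices over finite fields appear in [19], and adaptive cleanup of Gaussian protocols appears in [20]. Free-energy barriers are a standard obstruction to local dynamics [21]. The iteration in Lemma 3 is linearized message passing. The new step is to show that the barrier binds arbitrary protocols all the way up to $\rho=1$.

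## III. System Model and Problem Formulation

There are $K\ge2$ parties and $n$ samples. Party $k$ holds $X_k\in\mathbb R^{n\times d_k}$. Its unknown relevant direction $w_k$ is uniform on the sphere of radius $\sqrt{d_k}$, independently across parties.

Each sample has a latent vector $z^i\in\mathbb R^K$ and a label $y^i$. These pairs are i.i.d. from a known law, independently of $w$. Row $i$ of $X_k$ is

$$x_k^i=z_k^i\,w_k/d_k+P_{w_k}^{\perp}g_k^i,\qquad g_k^i\sim N(0,I/d_k),$$

with independent noise vectors $g_k^i$. Here $P_U$ denotes orthogonal projection onto $U$, and $P_U^\perp=I-P_U$. Thus $\langle x_k^i,w_k\rangle=z_k^i$.

**Assumption 1 (Proportional dimensions).** $K$ is fixed, and $n/d_k\to\alpha_k\in(0,\infty)$.

**Assumption 2 (Bounded dependence).** The label takes finitely many values, with probabilities $p(y)>0$. The law of $(z,y)$ does not depend on $n$ and has a density $\Lambda(z,y)\le B$ with respect to $N(0,I_K)\otimes p$.

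**Assumption 3 (No stand-alone signal).** Given $y$, each coordinate $z_k$ is $N(0,1)$.

The density bound is automatic when the parties have independent Gaussian features and the label is any measurable, possibly random, finite-valued function of $z$. Assumption 3 makes $(X_k,y)$ independent of $w_k$, so learning requires collaboration.

Define

$$\Gamma(y)=\mathbb E[zz^\top\mid y]-I,\qquad M_{jk}=\alpha_j\,\mathbb E\big[\Gamma_{jk}(y)^2\big],\qquad \rho=\text{spectral radius of }M. \tag{1}$$

Each $\Gamma(y)$ has zero diagonal, and $I+\Gamma(y)\succ0$.

We write $X=\bigoplus_kX_k$. For $v=(v_1,\dots,v_K)$, we regard $Xv$ as an $n\times K$ array. Superscripts index its rows, subscripts index its columns, and $|\cdot|$ is the norm of a row. A matrix-valued function of the label, such as $\Gamma$, acts on these arrays row by row.

**Protocols.** As in [1], the labels are known to everyone. At each step one party, selected by the labels and the transcript, writes a public bit. The bit is any Borel function of that party's matrix, the labels, the transcript, and randomness independent of the data. The server has no further data, so everyone can reproduce its computations at no cost. Any finite-precision implementation of Flex-VFL is such a protocol.

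At the end, party $k$ outputs a nonzero vector $\hat\theta_k$, which it need not transmit. The *overlap* is

$$\operatorname{ov}=\max_k\frac{|\langle\hat\theta_k,w_k\rangle|}{\|\hat\theta_k\|\,\|w_k\|}.$$

*Weak recovery* means that the overlap stays bounded away from zero as $n\to\infty$.

## IV. Algorithm

For $\rho>1$, let $\widetilde T(y)=I-(I+\Gamma(y)/\rho)^{-1}$. Algorithm 1 is parallel block gradient descent with linear embeddings and fusion loss $-\frac12\sum_i\langle h^i,\widetilde T(y^i)h^i\rangle$.

**Algorithm 1: One local step per round**

1. Each party draws $\theta_k\sim N(0,I)$.
2. Repeat for $R$ rounds:
   - Party $k$ sends $h_k=X_k\theta_k$, using $O(\log n)$ bits per entry.
   - The server forms $g^i=\widetilde T(y^i)h^i$ and returns the column $g_k$ to party $k$.
   - Party $k$ sets $\theta_k\leftarrow\theta_k+\eta X_k^\top g_k$.
3. Party $k$ outputs $\theta_k$.

*Communication cost:* With $R=O(\log n)$, the total is $O(n\log^2n)$ bits. The raw features have $\Theta(n^2)$ entries.

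## V. Analysis

A message can depend on a party's matrix in an arbitrary way. We first reduce such dependence to a small amount of linear information.

A *query* to $X_k$ returns $X_ku$ or $X_k^\top g$ for a chosen vector. For subspaces $U\subseteq\mathbb R^{d_k}$ and $V\subseteq\mathbb R^n$, put

$$G_k=P_V^\perp X_kP_U^\perp,\qquad \bar X_k=X_k-G_k.$$

The matrix $\bar X_k$ records the answers to all queries in $U$ and $V$. When $X_k$ has i.i.d. $N(0,1/d_k)$ entries, $G_k$ is independent of $\bar X_k$.

Fix $\mu\in[1/n,1)$. Call a Borel set $A$ of matrices *spread* if there are $U,V$ with $\dim U+\dim V\le\mu n$ such that, for every $t$ and any $t$ fixed queries with answers $Y$,

$$\Pr(X_k\in A\mid\bar X_k,Y)\le4e^{\mu nt}\Pr(X_k\in A\mid\bar X_k)\quad\text{a.s.} \tag{2}$$

**Lemma 1.** *Every Borel set of matrices is a disjoint union of countably many spread sets and a remainder of Gaussian measure at most $2e^{-\mu^2n^2}$.*

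Lemma 1 attaches a small subspace to each party at each step of a protocol. We follow the projection of $w$ onto these subspaces. When $\rho<1$, its squared norm is exponentially unlikely to lie in a certain interval, and one message is exponentially unlikely to carry it across that interval. This gives the main theorem.

**Theorem 1.** *Suppose Assumptions 1–3 hold and $\rho<1$. For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ with the following property. For all large $n$ and every protocol with at most $c_\varepsilon n^2$ bits, with probability at least $1-e^{-c_\varepsilon n}$:*

1. *$\operatorname{ov}\le\varepsilon$.*
2. *If the labels of a fixed set of at least $\varepsilon n$ of the $n$ samples are withheld, and the protocol writes predictions for them, the fraction predicted correctly is at most $\max_yp(y)+\varepsilon$.*

The condition on $\rho$ is sharp.

**Theorem 2.** *Suppose Assumptions 1–3 hold and $\rho>1$. There are constants $\varepsilon,\eta,C>0$ such that Algorithm 1 with $R=\lceil C\log n\rceil$ achieves $\operatorname{ov}\ge\varepsilon$ with probability tending to one.*

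**Effect of speeds and optimizers:** The threshold depends only on the data. Below it, no choice of local optimizers avoids quadratic communication, even with infinitely fast parties. Above it, one ordinary gradient step per round is enough.

**Effect of the interaction:** Only conditional correlations between pairs enter (1). Higher-order dependence, however strong, does not lower the threshold. It can still be learned from pooled data.

**Corollary 1.** *Suppose Assumptions 1–3 hold, $\Gamma\equiv0$, and $\Lambda$ is not a.s. equal to $1$. There are $\alpha_0,\varepsilon>0$ such that, if all $\alpha_k\ge\alpha_0$, achieving $\operatorname{ov}>\varepsilon$ with probability $1/2$ takes $\Theta(n^2)$ bits.*

**Corollary 2.** *Let $z\sim N(0,I_K)$ and $y=\prod_k\operatorname{sign}(z_k)$, under Assumption 1. For $K=2$, the threshold $\rho=1$ is at $n\sim\frac{\pi^2}{4}\sqrt{d_1d_2}$. For $K\ge3$, weak recovery needs $\Omega(n^2)$ bits for all values of the $\alpha_k$.*

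Corollary 2 follows from $\Gamma_{12}(y)=2y/\pi$ when $K=2$, and from $\Gamma\equiv0$ when $K\ge3$.

## VI. Extension to Round Complexity

Local steps are usually meant to reduce the number of rounds. In a *round*, each party writes a self-delimiting message that depends on its data, the labels, and the earlier rounds.

Let $\Lambda_\sigma(z,y)=\mathbb E\,\Lambda(\sqrt{1-\sigma^2}\,z+\sigma\xi,y)$, where $\xi\sim N(0,I_K)$. Call $\Lambda$ *noise-stable* if $\|\Lambda-\Lambda_\sigma\|_{L^2(N(0,I_K)\otimes p)}=O(\sigma^a)$ for some $a>0$. Lipschitz densities are noise-stable, as are densities that depend on $z$ only through its signs.

**Theorem 3.** *Suppose Assumptions 1–3 hold and $\Lambda$ is noise-stable, with $\rho$ arbitrary. For every $\nu\in(0,1)$ there is $c_\nu>0$ such that protocols with at most $n^{2-\nu}$ bits and $c_\nu\log n$ rounds have $\operatorname{ov}\to0$ in probability.*

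## VII. Conclusion

In the model studied here, weak recovery takes either nearly linear or at least quadratic communication, according to whether $\rho>1$ or $\rho<1$. Local computation does not move this boundary. The results are asymptotic, and we have not optimized $c_\varepsilon$. They leave open the case $\rho=1$, sample sizes superlinear in the dimensions, and parties with several relevant directions or with a signal of their own.

## Appendix

### A. Additional Notation

Constants $C,c>0$ depend only on $K$, the $\alpha_k$, and the law of $(z,y)$, unless stated otherwise. They never depend on the protocol or on the parameters $\iota,\mu$ used below. Fix $C_0\ge1$ with $\Pr(\|X_k\|>C_0)\le e^{-n}$.

Let $\mathbb P$ be the true law. Under the null law $\mathbb P_0$, the variables $X_1,\dots,X_K,y,w$ are independent with the same marginals. The density of $\mathbb P$ with respect to $\mathbb P_0$ is $\Lambda(Xw):=\prod_i\Lambda((Xw)^i,y^i)$.

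**Smoothing.** Given $\iota\in(0,1/2)$, choose $\sigma^2\le\iota$ with $\|\Lambda-\Lambda_\sigma\|_{L^2}\le\iota$. This is possible because the Ornstein–Uhlenbeck semigroup is continuous in $L^2$. Put $\Lambda'=(1-\iota)\Lambda_\sigma+\iota$.

This density satisfies Assumptions 2–3 with the same $B$ and $p$. Its correlation matrix in (1) is $(1-\iota)(1-\sigma^2)\Gamma$. Also, $\log\Lambda'$ is $L$-Lipschitz in $z$, with $L=C/(\iota\sigma)\ge1$. Let $\mathbb P'$ be the corresponding law. For one sample,

$$\mathbb E_0[\Lambda^2/\Lambda']=1+\mathbb E_0[(\Lambda-\Lambda')^2/\Lambda']\le1+C\iota .$$

By Cauchy–Schwarz, every event $\mathcal E$ therefore satisfies

$$\mathbb P(\mathcal E)^2\le e^{C\iota n}\,\mathbb P'(\mathcal E). \tag{3}$$

We write $\zeta=\iota+L\sqrt\mu$. Note that $\zeta n\ge\sqrt n$.

**The prior.** For a fixed subspace $E=\bigoplus_kE_k$ and $0\le\lambda<1$,

$$\mathbb E_w\exp(\lambda\|P_Ew\|^2/2)\le(1-\lambda)^{-\dim E/2}. \tag{4}$$

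Indeed, a standard Gaussian vector has the form $r_kw_k$, with $r_k$ independent of $w_k$ and $\mathbb Er_k^2=1$. Jensen's inequality bounds the left side by its Gaussian value.

**States.** Fix a protocol with at most $b$ bits, and condition on its randomness. Given $y$, the inputs with all $\|X_k\|\le C_0$ that produce a given partial transcript form a product $\prod_kA_k$. Decompose each $A_k$ by Lemma 1, in a way that depends only on the set $A_k$. The initial set $\{\|X_k\|\le C_0\}$ is spread with $U=V=0$, and we leave it whole.

Call an input *exceptional* if some $\|X_k\|>C_0$, or if some $X_k$ ever lies in a remainder. There are at most $2^{b+1}$ partial transcripts for each $y$, so

$$\mathbb P'(\text{exceptional})\le Ke^{-n}+4KB^n2^be^{-\mu^2n^2}. \tag{5}$$

The *state* $\mathcal F$ at a given time consists of $y$, the transcript, the spread pieces containing the $X_k$, and the associated $U_k,V_k,\bar X_k$. Events involving a state are understood to include that it is defined. We always have $\|\bar X\|\le2C_0$. Put

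$$V=\bigoplus_kV_k,\qquad E_k=U_k+\bar X_k^\top V_k,\qquad E=\bigoplus_kE_k,\qquad Q=\|P_Ew\|^2/n .$$

Then $\dim E_k\le\mu n$ and $\bar Xw=\bar XP_Ew$. Initially $Q=0$.

The *Gaussian completion* of a state is $\bar X+G$, where $G$ is a fresh Gaussian matrix with the law described in Section V. Consider a procedure that makes at most $t$ queries to each matrix, chosen adaptively from a fixed countable set. For every nonnegative function $f$ of its answers and the state,

$$\mathbb E_0[f\mid\mathcal F]\le(4e^{\mu nt})^K\,\mathbb E_G f. \tag{6}$$

For fixed queries, this is the product of the inequalities (2). For adaptive queries, multiply $f$ by the indicator that a particular query sequence is used. The product is a function of the state and the answers to that sequence. Summing over the countably many sequences gives (6).

### B. Proof of Lemma 1

Take a maximal family of disjoint spread subsets of positive measure. It is countable. Suppose the remainder $A$ has measure greater than $2e^{-\mu^2n^2}$.

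Let $D(U,V)$ be the essential supremum of $\Pr(A\mid\bar X_k)$. Choose $U,V$ for which $D(U,V)e^{-\mu n(\dim U+\dim V)}$ is at least half its supremum, and write $D=D(U,V)$. Comparison with $U=V=0$ gives $\dim U+\dim V\le\mu n$.

The set $A'=A\cap\{\Pr(A\mid\bar X_k)\ge D/2\}$ has positive measure. Adding $t$ queries raises the total dimension by at most $t$, so $\Pr(A\mid\bar X_k,Y)\le2e^{\mu nt}D$ a.s. Hence $A'$ satisfies (2), which contradicts maximality. ∎

### C. Stability of States

Lemmas 2 and 3 use only the following properties: $\Gamma(y)$ is symmetric with zero diagonal, $I+\Gamma(y)\succ0$, and $\rho<1$.

Put $T=I-(I+\Gamma)^{-1}$. Fix $\kappa\in(0,1)$, whose value is chosen in Appendix D. For a set $S$ of samples, let $T_S$ act as $(1-\kappa)I$ on rows in $S$ and as $T(y^i)$ on the others.

**Lemma 2.** *There are $\delta,\beta,c>0$ such that, with $\mathbb P_0$-probability at least $1-e^{-cn}$,*

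$$\langle Xu,T_SXu\rangle\le(1-\delta)\|u\|^2\quad\text{for all $u$ and all $|S|\le\beta n$.}$$

*Proof.* Let $\vartheta=(I-M)^{-1}\mathbf 1$ and $D=I-s\operatorname{diag}\vartheta$ for a small $s>0$. For any symmetric $T_0\prec D$,

$$\sup_e\big[\langle\omega+e,T_0(\omega+e)\rangle-\langle e,De\rangle\big]=\langle\omega,N\omega\rangle,\qquad N=T_0+T_0(D-T_0)^{-1}T_0. \tag{7}$$

For $T_0=T(y)$, expansion gives $N(y)=\Gamma+s\,\Gamma\operatorname{diag}(\vartheta)\Gamma+O(s^2)$. Hence

$$D_{kk}+\alpha_k\mathbb EN_{kk}(y)=1-s(\vartheta-M\vartheta)_k+O(s^2)=1-s+O(s^2).$$

Fix $s$ and $\delta$ so that this is at most $1-4\delta$ for every $k$, while $D\succ(1-\kappa)I$ and $D\succ T(y)$ for every $y$.

Fix $S$ and a large constant $\ell$. When $\|X\|\le C_0$, the top eigenvalue of $X^\top T_SX$ is at most

$$\max_{\|u\|=1,\ \|a\|\le C_0}\ \min_{\|\lambda_k\|\le\ell}\big[\langle a,T_Sa\rangle+\langle\lambda,Xu-a\rangle\big]. \tag{8}$$

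We use Gordon's comparison theorem [22] in the following form. Suppose two centered Gaussian processes indexed by $(i,j)$ have equal covariances for equal $i$, and the first has covariances at least as large otherwise. Add a common deterministic function to both. Then the upper tail of $\max_i\min_j$ for the first is at most that for the second.

With independent standard Gaussian scalars $\gamma_k$ and vectors $\xi_k,\chi_k$, compare

$$\langle\lambda,Xu\rangle+\sum_k\frac{\gamma_k\|\lambda_k\|\|u_k\|}{\sqrt{d_k}}\qquad\text{and}\qquad\sum_k\frac{\|u_k\|\langle\xi_k,\lambda_k\rangle+\|\lambda_k\|\langle\chi_k,u_k\rangle}{\sqrt{d_k}}.$$

The difference of their covariances is

$$\sum_kd_k^{-1}\big(\|u_k\|\|u_k'\|-\langle u_k,u_k'\rangle\big)\big(\|\lambda_k\|\|\lambda_k'\|-\langle\lambda_k,\lambda_k'\rangle\big).$$

It is nonnegative and vanishes when $u=u'$, so the theorem applies conditionally on $y$. The $\gamma$-term has absolute value at most $\delta$, except with probability $e^{-cn}$.

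Put $\omega_k=\|u_k\|\xi_k/\sqrt{d_k}$. For the second process, the inner minimum in (8) is positive only if

$$\|a_k-\omega_k\|\le\|u_k\|\|\chi_k\|/\sqrt{d_k}+C_0^2/\ell\quad\text{for all }k.$$

In that case, by (7), it is at most

$$\sum_kD_{kk}\|a_k-\omega_k\|^2+\sum_i\langle\omega^i,N_i\omega^i\rangle,$$

where the $N_i$ are bounded and $N_i=N(y^i)$ outside $S$. Apply Bernstein's inequality to $\|\chi_k\|^2$ and to the sums $\sum_i(N_i)_{jk}\xi_j^i\xi_k^i$. For large $\ell$ and small $\beta$, the last display is at most $1-2\delta$ for all $u$, except with probability $e^{-cn}$. Here $c$ does not depend on $\beta$. For smaller $\beta$ there are at most $e^{cn/2}$ sets $S$, and a union bound finishes the proof. ∎

**Lemma 3.** *For every $\tau>0$ there are $t,\beta,c>0$, depending on $\tau$, such that the following holds for large $n$. Fix labels with empirical frequencies within $\beta$ of $p$. Fix $U_k,V_k,\bar X$ with $\dim U_k+\dim V_k\le\beta n$ and $\|\bar X\|\le2C_0$. Let*

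$$|S|\le\beta n,\qquad e\perp V,\qquad\|v\|^2+\|e\|^2=1,\qquad m=\bar Xv+e .$$

*There is a procedure making at most $t$ rational queries to each block of $X=\bar X+G$ that, with probability at least $1-e^{-cn}$, finds $u$ and $Xu$ satisfying*

$$\|u\|^2\ge\tfrac12,\qquad\|u\|^2-\langle Xu,T_SXu\rangle\le1-\langle m,T_Sm\rangle+\tau .$$

*Proof.* Let $\Pi=\mathbb E\,GG^\top=\bigoplus_k(1-\dim U_k/d_k)P_{V_k}^\perp$ and $W=GG^\top-\Pi$. For a fixed depth $J$, define

$$\omega_{(1)}=Gv+We,\qquad\omega_{(r+1)}=W\Gamma\omega_{(r)},\qquad\omega=\sum_{r\le J}\omega_{(r)},$$

$$g=e+\Gamma\omega,\qquad u=v+G^\top g .$$

Telescoping gives the identity

$$Gu=\omega+\omega_{(J+1)}+\Pi g. \tag{9}$$

We use the genus expansion of Wick's formula; see [23] for real matrices. Consider a word of fixed length in $G$, $G^\top$, and bounded deterministic matrices, placed between two bounded deterministic vectors. Up to $O(1/n)$, its expectation is the sum over noncrossing pairings that match each $G$ with a $G^\top$. These pairings are evaluated from the inside out by

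$$\mathbb E[G^\top AG]=\bigoplus_k\frac{\operatorname{tr}(P_{V_k}^\perp A_{kk})}{d_k}P_{U_k}^\perp,\qquad\mathbb E[GAG^\top]=\bigoplus_k\frac{\operatorname{tr}(P_{U_k}^\perp A_{kk})}{d_k}P_{V_k}^\perp .$$

Every innermost pair of a noncrossing pairing joins adjacent Gaussian letters. A pair inside one factor $W$ is cancelled by the centering. A pair $G^\top\Gamma G$ contributes zero, because $\Gamma$ has zero diagonal blocks. This has three consequences, where implicit constants may depend on $J$.

(a) For a bounded deterministic $x$, the quantities $\langle x,\omega\rangle$, $\langle x,G^\top g\rangle$, and $\langle\omega,\Gamma\omega\rangle$ have mean $O(1/n)$. Their words contain no adjacent pair that survives.

(b) For a bounded deterministic $A\succeq0$, only the central adjacent pair survives in $\langle\omega_{(r)},A\omega_{(r)}\rangle$. The pairing must therefore be fully nested, and evaluating it gives

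$$\mathbb E\langle\omega_{(r)},A\omega_{(r)}\rangle\le\sum_k(M^{r-1}\alpha)_k\frac{\operatorname{tr}A_{kk}}n+O(\beta)+o(1),\qquad\alpha=(\alpha_k)_k .$$

(c) We have $\mathbb E\|\bar XG^\top g\|^2=O(\beta)+o(1)$. Again only the central adjacent pair survives, and it contributes a factor at most $\operatorname{tr}(\bar X_k^\top\bar X_k)/d_k=O(\beta)$.

Each of these quantities is a polynomial in the underlying Gaussian matrices, whose entries have variance $O(1/n)$. It is $O(1)$-Lipschitz where their norms are at most $C_0$. By Gaussian concentration, any fixed deviation from its mean has exponentially small probability.

Write $\approx$ for equality up to an arbitrarily small error, outside an exponentially unlikely event. We obtain it by choosing $J$ large and then $\beta$ small. Since $\rho<1$, part (b) shows that $\|\omega\|\le C$ uniformly in $J$. It also shows that $\omega_{(J+1)}\approx0$, that $P_V\Gamma\omega\approx0$, and that the restriction of $\omega$ to $S$ is $\approx0$.

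Thus (9) gives $Gu\approx\omega+g$. Using (a) and (c),

$$Xu\approx m+(I+\Gamma)\omega,\qquad\|u\|^2=\|v\|^2+\langle v,G^\top g\rangle+\langle g,Gu\rangle\approx1+\|\Gamma\omega\|^2 .$$

Since $(I+\Gamma)T(I+\Gamma)=\Gamma+\Gamma^2$, part (a) also gives

$$\langle Xu,T_SXu\rangle\approx\langle m,T_Sm\rangle+\|\Gamma\omega\|^2 .$$

Both conclusions follow, with slack.

A query to $G$ is a query to $X$ with the known contribution of $\bar X$ subtracted. So the procedure uses $O(J)$ queries. It is Lipschitz when $\|G\|\le C_0$, so we may round all queries to a fine rational grid. ∎

Take $\delta$ from Lemma 2, put $\tau=\delta/8$, and choose $\beta$ valid for both lemmas. Call a state *stable* if

$$\langle\bar Xv+e,\;T_S(\bar Xv+e)\rangle\le(1-\delta/8)\big(\|v\|^2+\|e\|^2\big) \tag{10}$$

for all $v$, all $e\perp V$, and all $|S|\le\beta n$.

**Lemma 4.** *If $\rho<1$ and $\mu$ is small enough, then at any fixed time $\mathbb P_0(\text{the state is unstable})\le e^{-cn}$.*

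*Proof.* The label frequencies are within $\beta$ of $p$, except with exponentially small probability. For an unstable state with such labels, choose the first normalized triple $(S,v,e)$ violating (10) from a countable dense family. Run the procedure of Lemma 3. If it succeeds, then

$$\|u\|^2-\langle Xu,T_SXu\rangle<\delta/4<\delta\|u\|^2,$$

so $X$ violates the conclusion of Lemma 2. By (6), the conditional probability that the procedure fails is at most $(4e^{\mu nt})^Ke^{-cn}\le1/2$. Hence such states have total probability at most twice the failure probability in Lemma 2. ∎

### D. Likelihood Bounds

**Lemma 5.** *There is $q_1>0$, independent of $\iota$ and $\mu$, such that whenever $Q\le q_1$,*

$$\log\mathbb E_0[\Lambda'(Xw)\mid\mathcal F,w]\le C(Q+\zeta)n. \tag{11}$$

*If also $\rho<1$ and the state is stable, then*

$$\log\mathbb E_0[\Lambda'(Xw)\mid\mathcal F,w]\le(1-\delta/16)\,Qn/2+C\zeta n. \tag{12}$$

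*Proof.* Put $v=P_Ew$ and $a=\bar Xv$, so that $\|a\|^2\le CQn$. In the Gaussian completion, $Xw$ has the law of $a+sP_V^\perp\xi$. Here $\xi$ is a standard Gaussian array, and $s$ scales column $k$ by $s_k=\|P_{U_k}^\perp w_k\|/\sqrt{d_k}$. We have $0\le1-s_k^2\le CQ\le1/2$. By (6), applied to the fixed query $w$, passing to the completion costs a factor $e^{C\zeta n}$.

*Step 1: separating the samples.* The event $\|P_V\xi\|^2\le2K\mu n$ has probability at least $1/2$ and is independent of $P_V^\perp\xi$. Let $\lambda\in V$ with $\|\lambda\|\le C\sqrt n$. On this event, the Lipschitz bound gives

$$\Lambda'(a+sP_V^\perp\xi)\le e^{C\zeta n}\,\Lambda'(a+s\xi)\,e^{-\langle s^{-1}\lambda,\xi\rangle}.$$

Taking expectations and shifting $\xi$,

$$\mathbb E\Lambda'(a+sP_V^\perp\xi)\le e^{C\zeta n+\|s^{-1}\lambda\|^2/2}\prod_iH_i(a^i-\lambda^i),\qquad H_i(\omega)=\mathbb E\Lambda'(\omega+s\xi^i,y^i). \tag{13}$$

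*Step 2: a convex upper bound.* Expand the Gaussian density in its mean $\omega$ and its variances $s_k^2$. The first-order terms vanish by Assumption 3, and the remainder is controlled by $B$. For $|\omega|\le1$,

$$H_i(\omega)=1+\tfrac12(1-\iota)(1-\sigma^2)\,\omega^\top\Gamma(y^i)\omega+O\big(|\omega|^3+|\omega|Q+Q^2\big). \tag{14}$$

Also $H_i\le B$ everywhere, and $|\omega|Q\le|\omega|^3+Q^{3/2}$. So for all $\omega$,

$$\log H_i(\omega)\le\psi_i(\omega)-\tfrac12|\omega|^2+C(Q^{3/2}+\iota),\qquad\psi_i(\omega)=\tfrac12\omega^\top(I+\Gamma(y^i))\omega+\frac{C|\omega|^3}{1+|\omega|}.$$

The function $\psi_i$ is strongly convex, has a Lipschitz gradient, and is minimized at $0$. Taking $\lambda=0$ in (13) proves (11).

Choose $\kappa$ so that $\psi_i(\omega)\le|\omega|^2/(2\kappa)$. The convex conjugate then satisfies

$$\tfrac12|m|^2-\psi_i^*(m)\le\min\Big\{\tfrac12(1-\kappa)|m|^2,\ \ \tfrac12m^\top T(y^i)m+C|m|^3\Big\}. \tag{15}$$

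For the second bound, test the conjugate at $\omega=(I+\Gamma(y^i))^{-1}m$.

*Step 3: choosing $\lambda$.* Let $\lambda$ minimize, over $V$, the function

$$\Phi(\lambda)=\tfrac12\|\lambda\|^2-\tfrac12\|a-\lambda\|^2+\sum_i\psi_i(a^i-\lambda^i).$$

Put $m^i=\nabla\psi_i(a^i-\lambda^i)$ and $e=m-a$. Strong convexity and the Lipschitz gradient give $\|\lambda\|+\|m\|\le C\|a\|$. Optimality gives $e\perp V$. Fenchel's equality then yields

$$\Phi(\lambda)=\sum_i\big[\tfrac12|m^i|^2-\psi_i^*(m^i)\big]-\tfrac12\|e\|^2 .$$

The set $S=\{i:|m^i|>Q^{1/4}\}$ has size at most $C\sqrt Q\,n\le\beta n$. By (15) and (10),

$$\Phi(\lambda)\le\tfrac12\big(\langle m,T_Sm\rangle-\|e\|^2\big)+CQ^{5/4}n\le(1-\delta/8)\,Qn/2+CQ^{5/4}n .$$

The logarithm of the right side of (13) is at most $\Phi(\lambda)+C(Q^{3/2}+\zeta)n$. For small $q_1$, this proves (12). ∎

The next lemma limits what one party can gain from unrestricted local computation. It holds for every $\rho$.

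**Lemma 6.** *After decreasing $q_1$, there is $C_1\ge1$ with the following property. Fix a time and a party $j$. Let $F\subseteq\mathbb R^{d_j}$ be a subspace of dimension at most $\mu n$, determined by $X_j$, $y$, and the transcript so far. For $0<q\le q_1$,*

$$\mathbb P'\big(Q\le q,\ \|P_Fw_j\|^2>C_1qn\big)\le e^{-cqn+C\zeta n}.$$

*Proof.* We may assume that $\|X_j\|\le C_0$ and that $\big|\|x_j^i\|^2-1\big|\le\sqrt q\le1/2$ for all $i$. The excluded event has probability at most $3ne^{-cqn}$. We also relax $Q\le q$ to $\sum_{k\ne j}\|P_{E_k}w_k\|^2\le qn$, which does not involve $w_j$.

Under $\mathbb P_0$, condition on the state, on all of $X_j$, and on $w$. Apply (6) and Step 1 above to the other parties, with $\lambda=0$. The expected likelihood is at most

$$e^{C\zeta n}\prod_iH_i(\langle x_j^i,w_j\rangle),\qquad H_i(t)=\mathbb E\Lambda'\big((t,\ a^i+s\xi^i),y^i\big).$$

Here $t$ occupies coordinate $j$. The array $a$ contains only the other coordinates, and $\|a\|^2\le Cqn$.

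By Assumption 3, $H_i\equiv1$ when $a^i=0$ and $s=I$. Comparing Gaussians in total variation therefore gives $\sup_t|H_i(t)-1|\le C(|a^i|+q)$.

By (14), the mean of $H_i$ under $N(0,1)$ is at most $1+C(|a^i|^2+q)$. Changing the variance to $\|x_j^i\|^2$ alters this mean by at most $C\sqrt q\,(|a^i|+q)$. Since $0\le H_i\le B$, for the constant $r=2C_0^2$ we obtain

$$\mathbb E_{t\sim N(0,\|x_j^i\|^2)}H_i(t)^{2r}\le1+C(|a^i|^2+q).$$

We now use the Gaussian Hölder inequality [24, Theorem 1]. If a centered Gaussian vector $Z$ has covariance $\Sigma\preceq r\operatorname{diag}\Sigma$, then $\mathbb E\prod_if_i(Z_i)\le\prod_i(\mathbb Ef_i(Z_i)^r)^{1/r}$ for all $f_i\ge0$. It applies to $\Sigma=X_jX_j^\top$. So for a standard Gaussian vector $g$,

$$\mathbb E\prod_iH_i(\langle x_j^i,g\rangle)^2\le e^{Cqn}.$$

Write $g=r_jw_j$ as in (4). With probability at least $1/2$, $|r_j-1|\le C\sqrt\mu$. On that event, replacing $g$ by $w_j$ changes the logarithm of the product by at most $C\zeta n$. Hence the same bound holds for $w_j$, with an extra factor $e^{C\zeta n}$.

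Under $\mathbb P_0$, the vector $w_j$ is independent of $F$, the state, $X_j$, and the other directions. By (4), the event $\|P_Fw_j\|^2>C_1qn$ has conditional probability at most $2^{\mu n/2}e^{-C_1qn/4}$. Cauchy–Schwarz completes the proof once $C_1$ is large. ∎

### E. Proof of Theorem 1

Decrease $q_1$ so that $Cq_1$, with $C$ from (11), is less than half the exponent in Lemma 4. Choose $q_0>0$ small in terms of $\varepsilon$, with $(1+C_1)q_0\le q_1$. Next choose $\iota$, and then $\mu$, so that $\zeta/q_0$ is sufficiently small. Let $b\le\mu^2n^2/2$. By (5), exceptional inputs have $\mathbb P'$-probability at most $2Ke^{-n}$ for large $n$.

We first show that the interval $(q_0,q_1]$ is unlikely at each fixed time. Under $\mathbb P_0$, $w$ is independent of the state. So (12) and (4), with $\lambda=1-\delta/32$, give

$$\mathbb P'(\text{stable},\ q_0<Q\le q_1)\le e^{C\zeta n-\delta q_0n/64}(32/\delta)^{K\mu n/2}\le e^{-cq_0n}.$$

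By (11) and Lemma 4,

$$\mathbb P'(\text{unstable},\ Q\le q_1)\le e^{C(q_1+\zeta)n}\,\mathbb P_0(\text{unstable})\le e^{-cn}.$$

We next show that the protocol cannot jump over this interval. When party $j$ writes a bit, the other parties' sets $A_k$ do not change, so neither do their subspaces $E_k$. The new $E_j$ is determined by $X_j$, $y$, and the preceding transcript. By Lemma 6, a step from $Q\le q_0$ to $Q>q_1$ has probability at most $Ke^{-cq_0n}$.

Initially $Q=0$. A union bound over the at most $b$ steps shows that the final state has $Q\le q_0$, except with $\mathbb P'$-probability $e^{-cq_0n}$.

For part 1, apply Lemma 6 at the final time with $F=\operatorname{span}(\hat\theta_j)$, for each $j$. Except with probability $e^{-cq_0n}$, every squared overlap is at most $C_1q_0n/d_j\le\varepsilon^2$.

For part 2, the withheld labels are independent of the predictions under $\mathbb P_0$. By Hoeffding's inequality, accuracy above $\max_yp(y)+\varepsilon$ has null probability at most $e^{-2\varepsilon^3n}$. This event is determined by the state. By (11), its intersection with $\{Q\le q_0\}$ has $\mathbb P'$-probability at most $e^{C(q_0+\zeta)n-2\varepsilon^3n}\le e^{-cq_0n}$.

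None of the constants $c$ depends on $\iota$, and $\iota/q_0$ is small. So (3) transfers both conclusions to $\mathbb P$. ∎

### F. Proof of Theorem 2

The matrices $\widetilde\Gamma=\Gamma/\rho$ have zero diagonal and satisfy $I+\widetilde\Gamma\succ0$. Their spectral radius in the sense of (1) is $1/\rho<1$. Hence Lemmas 2 and 3 apply to $\widetilde\Gamma$ and $\widetilde T$, with $S=\emptyset$.

Work under $\mathbb P$, with $U_k=\operatorname{span}(w_k)$ and $V=0$. Given $w$, the matrix $G=XP_U^\perp$ is a Gaussian matrix restricted to $U^\perp$, and it is independent of $(\bar X,y)$. Lemma 2 gives $G^\top\widetilde TG\preceq(1-\delta)I$ with high probability. Put $A=X^\top\widetilde TX$. For all unit vectors $u$,

$$\langle u,Au\rangle\le1-\delta+C\|P_Uu\|. \tag{16}$$

Let $\pi\ge0$ be a nonzero vector with $M\pi=\rho\pi$. Put $v_k=\pi_kw_k$, $a=\bar Xv$, $e=\widetilde\Gamma a$, and $m=a+e$. By the law of large numbers,

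$$\langle m,\widetilde Tm\rangle-\|e\|^2=\langle a,\widetilde\Gamma a\rangle=\frac n\rho\sum_{j,k}\pi_j\pi_k\,\mathbb E\Gamma_{jk}^2+o(n)=\|v\|^2+o(n).$$

Normalize $(v,e)$ and apply Lemma 3 with $\tau=\delta/10$. It gives $\lambda_{\max}(A)\ge1-\delta/4$ with high probability.

Algorithm 1 is power iteration on $I+\eta A$. Choose $\eta$ so that $\eta\|A\|\le1/2$ when $\|X\|\le C_0$. With high probability, the initial vector has norm at most $n$ and a component of size at least $1/n$ along a top eigenvector. After $C\log n$ iterations, its Rayleigh quotient is at least $1-\delta/3$.

All magnitudes and error amplifications are polynomial in $n$, so $O(\log n)$ bits per entry keep the quotient above $1-\delta/2$. By (16), the normalized output has $\|P_Uu\|\ge c$. Some party therefore has overlap at least $c/\sqrt K$. ∎

### G. Proof of Theorem 3

Take $\mu=n^{-\nu/3}$. For $b\le n^{2-\nu}$, the right side of (5) is at most $2Ke^{-n}$ for large $n$.

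Noise stability lets us take $\sigma$ to be a fixed power of $\iota$, so that $L\le\iota^{-C}$. Choose $\iota=n^{-\nu'}$, with $\nu'>0$ small enough that $L\sqrt\mu\le\iota$. Put $q_0=\sqrt\iota$. Then $\zeta=o(q_0)$.

After a round, each party's subspace is determined by its own data, the labels, and the earlier rounds. Apply Lemma 6 to every party in every round. As long as $(KC_1)^rq_0\le q_1$, it gives $Q\le(KC_1)^rq_0$ after $r$ rounds. One more application bounds the outputs.

For $R\le c_\nu\log n$ with $c_\nu$ small, we obtain

$$\operatorname{ov}^2\le C(KC_1)^{R+1}q_0\le n^{-\nu'/4},$$

except with $\mathbb P'$-probability $e^{-cq_0n}$. Since $\iota=o(q_0)$, inequality (3) gives the result under $\mathbb P$. ∎

### H. Proof of Corollary 1

The lower bound is Theorem 1 with $\rho=0$.

For the upper bound, note that $\mathbb E_0\Lambda^2>1$ for one sample. Fix $\iota$ so small that $\mathbb E_0[\Lambda\Lambda']=1+\Delta>1$. For vectors with $\|\theta_k\|=\sqrt{d_k}$, consider the score

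$$\frac1n\sum_i\Lambda'\big((X\theta)^i,y^i\big).$$

Its mean given $w$ is a continuous function of the $K$ signed overlaps, and this function does not depend on $n$. It equals $1$ when all overlaps vanish, and $1+\Delta$ when $\theta=w$.

Fix a small constant $h>0$. Each party rounds the entries of $\sqrt{d_k}X_k$ to multiples of $h$ and sends them in unary. This takes $O(n^2)$ bits with high probability, and the party stops if that budget is exceeded. Within each matrix, the rounding errors are independent, centered, and bounded by $h$. The standard norm bound for such matrices shows that rounding changes every score by $O(h)$, uniformly over $\alpha_k\ge1$.

The server maximizes the rounded score over a product of nets of relative radius $h$. This set has at most $(3/h)^{\sum_kd_k}$ points. For $\alpha_0$ large, Hoeffding's inequality puts all their scores within $\Delta/8$ of their means, with high probability. For small $h$, the maximizer therefore has mean score at least $1+\Delta/2$. By continuity, its overlap is bounded away from zero. ∎

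## References

[1] T. Castiglia, S. Wang, and S. Patterson, "Flexible vertical federated learning with heterogeneous parties," arXiv:2208.12672, 2022.

[2] Y. Liu et al., "FedBCD: A communication-efficient collaborative learning framework for distributed features," *IEEE Trans. Signal Process.*, 2022.

[3] T. Chen, X. Jin, Y. Sun, and W. Yin, "VAFL: A method of vertical asynchronous federated learning," arXiv:2007.06081, 2020.

[4] Z. Chen, L. Luo, and Z. Zhang, "Communication lower bounds for distributed convex optimization: Partition data on features," *AAAI*, 2017.

[5] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," *STOC*, 2019.

[6] K. R. Sahasranand and H. Tyagi, "Communication complexity of distributed high dimensional correlation testing," *IEEE Trans. Inf. Theory*, 2021.

[7] A. Auddy, T. T. Cai, and A. Chakraborty, "Interaction and minimax rates in differentially private vertical federated linear regression," arXiv:2612.06230, 2026.

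[8] J. Steinhardt, G. Valiant, and S. Wager, "Memory, communication, and statistical queries," *COLT*, 2016.

[9] R. Dudeja and D. Hsu, "Statistical-computational trade-offs in tensor PCA and related problems via communication complexity," *Ann. Statist.*, 2024.

[10] M. Mondelli and A. Montanari, "Fundamental limits of weak recovery with applications to phase retrieval," *Found. Comput. Math.*, 2019.

[11] A. Maillard, F. Krzakala, Y. M. Lu, and L. Zdeborová, "Construction of optimal spectral methods in phase retrieval," *MSML*, 2021.

[12] E. Troiani, Y. Dandi, L. Defilippis, L. Zdeborová, B. Loureiro, and F. Krzakala, "Fundamental computational limits of weak learnability in high-dimensional multi-index models," *AISTATS*, 2025.

[13] L. Defilippis, Y. Dandi, P. Mergny, F. Krzakala, and B. Loureiro, "Optimal spectral transitions in high-dimensional multi-index models," 2025.

[14] F. Kovačević, Y. Zhang, and M. Mondelli, "Spectral estimators for multi-index models: Precise asymptotics and optimal weak recovery," *COLT*, 2025.

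[15] M. Celentano, A. Montanari, and Y. Wu, "The estimation error of general first order methods," *COLT*, 2020.

[16] A. Damian, L. Pillaud-Vivien, J. D. Lee, and J. Bruna, "Computational-statistical gaps in Gaussian single-index models," *COLT*, 2024.

[17] M. Simchowitz, A. El Alaoui, and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," *STOC*, 2018.

[18] M. Göös, T. Pitassi, and T. Watson, "Query-to-communication lifting for BPP," *FOCS*, 2017.

[19] D. Ellis, G. Kindler, and N. Lifshitz, "An analogue of Bonami's lemma for functions on spaces of linear maps, and 2-2 games," *STOC*, 2023.

[20] U. Girish, M. Sinha, A. Tal, and K. Wu, "Fourier growth of communication protocols for XOR functions," *FOCS*, 2023.

[21] G. Ben Arous, R. Gheissari, and A. Jagannath, "Algorithmic thresholds for tensor PCA," *Ann. Probab.*, 2020.

[22] Y. Gordon, "Some inequalities for Gaussian processes and applications," *Israel J. Math.*, 1985.

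[23] C. E. I. Redelmeier, "Real second-order freeness and the asymptotic real second-order freeness of several real matrix models," *Int. Math. Res. Not.*, 2014.

[24] W.-K. Chen, N. Dafnis, and G. Paouris, "Improved Hölder and reverse Hölder inequalities for Gaussian random vectors," *Adv. Math.*, 2015.
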